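\documentclass[11pt,twoside]{amsart}
\numberwithin{equation}{section}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Proposition}[Theorem]{Proposition}
\newcommand{\U}{\mathbb{U}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Correspondence in PCA for Trees]{The Choice of Correspondence in Principal Component Analysis for Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Principal component analysis of trees begins by labeling the nodes of the data trees. The usual choice, descendant correspondence, orders siblings by their number of descendants. We ask how it compares with the best possible labeling of the sample.

We prove that $2^{k-1}$ components under descendant correspondence leave at most twice the residual that $k$ components leave under any labeling. No rule that labels each tree separately can improve the factor $2$, or the number $2^{k-1}$ for even one value of $k$. For explained variation, the optimal rule is instead to order siblings by height.

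We then allow the sample to be labeled jointly. The number $2^{k-1}$ drops to a polynomial in $k$, but the best subspaces of different dimensions need not come from the same labeling. In the worst case, one labeling loses a factor of exactly $r$ in explained variation when it must serve $r$ dimensions, and a factor of order $\log K$ when it must serve all dimensions up to $K$.
\end{abstract}

\maketitle

\section{Introduction}

\emph{Principal component analysis} (PCA) summarizes a sample by a nested sequence of subspaces. Each subspace can be judged by the variation that it explains, or by its \emph{residual}, the total distance from the data to their projections. In Euclidean space the coordinates of different observations are matched in advance. When the observations are trees, the analyst usually has to decide which nodes of one tree play the role of which nodes of another. This decision is called a \emph{correspondence}.

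Wang and Marron (2007) formulated PCA for binary trees in terms of \emph{tree-lines}, and Ayd{\i}n et al.\ (2009) showed how to compute the components in linear time. Alfaro et al.\ (2012) extended the method to all rooted labeled trees. They also proved \emph{path independence}: adding the most useful tree-lines one at a time, and removing the least useful ones one at a time, produce the same subspaces.

These results take the correspondence as given. Ayd{\i}n et al.\ (2009) compared two choices on brain artery data and recommended \emph{descendant correspondence}, which orders siblings by their number of descendants. It was used again by Ayd{\i}n et al.\ (2012). Alfaro et al.\ (2012) stress that the labeling shapes the whole analysis, and they adopt the same rule for company departments, whose employees could not be matched by job. As far as we know, no guarantee has been proved for it.

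Another approach is to align the sample as part of the fit, as in generalized Procrustes analysis (Gower (1975)). Calissano et al.\ (2024) develop principal components of unlabeled networks in this way. For pairs of trees, Wang (2021) studies both a distance based on the best matching and a distance based on a canonical ordering, and notes that the first never exceeds the second. Neither work treats tree-lines.

This paper asks how much is lost by fixing one correspondence before the number of components is known. Our benchmark is the best fit that $k$ components achieve under any labeling of the sample.

Our main result is that descendant correspondence is optimal in a precise sense. With $2^{k-1}$ components, its residual is at most twice the benchmark. Conversely, suppose that a rule labels each tree without looking at the others, and that with $f(k)$ components its residual is always at most $C$ times the benchmark. Then $C\ge2$, and $f(k)\ge 2^{k-1}$ for every $k$. Explained variation behaves differently. There the best guarantee for a rule is $1/k$ of the benchmark, it is attained by ordering siblings by height, and descendant correspondence has no guarantee at all.

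Next, we let the labeling depend on the whole sample. For $r$ prescribed dimensions, one labeling explains $1/r$ of the benchmark variation in each, and this is sharp. For all dimensions up to $K$, the loss is of order $\log K$. Thus path independence does not survive optimization of the labeling, even up to a constant factor. In contrast, Bernstein et al.\ (2017) show that nested solutions lose only a constant factor in a broad class of maximization problems. For the residual, joint labeling replaces $2^{k-1}$ by a power of $k$. We place the best exponent between $4$ and $8$, but do not determine it.

The proofs borrow three ideas: the heavy and light edges of Sleator and Tarjan (1983), the moving knife of Dubins and Spanier (1961), and the doubling strategy and lower bound for online bidding, which Chrobak et al.\ (2008) apply to nested $k$-medians.

Section \ref{sec:def} gives the definitions and a small example. Section \ref{sec:rules} treats rules that label each tree separately, and Section \ref{sec:joint} treats joint labelings. The proofs are collected in the Appendix.

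\section{Correspondences in Tree Space}\label{sec:def}

Data trees are finite and rooted, with no order among siblings. A tree is \emph{binary} if each node has at most two children. A \emph{subtree} contains the root and the parent of each of its other nodes. We write $d_t(v)$ for the number of children of $v$ in $t$, and $t[v]$ for the set consisting of $v$ and its descendants. A data set is a list $t_1,\dots,t_n$ of trees, and $N=\sum_i|t_i|$ is its total number of nodes.

Let $\U$ be the infinite tree of finite words of positive integers. Its root is the empty word, at depth $0$, and the children of a word are obtained by appending one letter.

\begin{Definition}
A {\bf labeling} of $t$ is an injective map from $t$ to $\U$ that preserves the root and the parent relation. The image of a node is its {\bf address}, and the last letter of the address is its {\bf label}. A {\bf correspondence} $\pi=(\pi_1,\dots,\pi_n)$ consists of a labeling of each data tree. A {\bf rule} fixes one labeling for every tree, and so gives a correspondence for every data set.
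\end{Definition}

Every labeling of a subtree extends to the whole tree. Given $\pi$, the weight $w(a)$ of a word $a$ is the number of data trees in which it is an address. The weight of a set is the sum of the weights of its words. The words of positive weight form the \emph{support tree}.

We take the root as the starting tree, so a tree-line is described by a path from the root. We use the following results of Alfaro et al.\ (2012, Lemmas 2.5 and 2.8, Theorems 2.12 and 4.2). The projection of a labeled tree onto a union of tree-lines is its intersection with the union of their paths. The path $p_k$ of the $k$-th forward component ends at a leaf of the support tree, and maximizes the weight not yet covered by $p_1,\dots,p_{k-1}$. With consistent tie-breaking, the backward components are the same.

Let $F_k(\pi)=p_1\cup\dots\cup p_k$. If there are fewer than $k$ components, let $F_k(\pi)$ be the support tree.

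\begin{Definition}
The {\bf explained variation} and the {\bf residual} of the first $k$ components are
\[
V_k(\pi)=w(F_k(\pi)),\qquad R_k(\pi)=N-V_k(\pi).
\]
Their best values over all correspondences are $V_k^*=\max_\pi V_k(\pi)$ and $R_k^*=N-V_k^*$.
\end{Definition}

Thus $V_k(\pi)$ is the total size of the projections, and $R_k(\pi)$ is the sum of the symmetric difference distances from the data trees to their projections.

\begin{Definition}
A {\bf $k$-frame} is a finite subtree of $\U$ with at most $k$ leaves. A {\bf fork} is a node with at least two children, and $B(S)$ is the set of depths of the forks of a frame $S$. The {\bf core} of a word is what remains after its trailing $1$'s are deleted.
\end{Definition}

The next lemma is the rooted form of the optimality of the greedy algorithm for phylogenetic diversity (Steel (2005), Pardi and Goldman (2005)). We include a proof for completeness.

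\begin{Lemma}\label{lem:greedy}
$V_k(\pi)$ is the largest weight of a $k$-frame. For $k\le k'$ we have $V_k(\pi)\ge (k/k')V_{k'}(\pi)$ and $V_k^*\ge (k/k')V_{k'}^*$.
\end{Lemma}

We will use the following elementary facts throughout.

\begin{Lemma}\label{lem:frame}
Let $S$ be a $k$-frame.
\begin{enumerate}
\item[(a)] The sum of $d_S(v)-1$ over the forks of $S$ is at most $k-1$, so $|B(S)|\le k-1$. Also, $S$ has at most $k$ nodes at each depth.
\item[(b)] Suppose that the paths from the root to two nodes of a labeled tree separate at a fork of depth $x$. If $S$ contains the addresses of both nodes, then $x\in B(S)$.
\item[(c)] A finite set of words with at most $k$ different cores lies in a $k$-frame.
\end{enumerate}
\end{Lemma}

If path independence extended to the choice of labeling, a single $\pi$ would satisfy $V_k(\pi)=V_k^*$ for every $k$. This already fails for two small trees.

\begin{Example}
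The table shows two correspondences for the same pair of trees, with $N=17$. Each labeled tree is given by the addresses of its leaves.
\begin{center}
\begin{tabular}{|c|c|c|ccccc|}
\hline
 & $t_1$ & $t_2$ & $V_1$ & $V_2$ & $V_3$ & $V_4$ & $V_5$\\
\hline
$\pi$ & $111,\ 112,\ 2111$ & $111,\ 112,\ 1211$ & $8$ & $12$ & $15$ & $17$ & $17$\\
$\pi'$ & $211,\ 212,\ 1111$ & $121,\ 122,\ 1111$ & $10$ & $13$ & $15$ & $16$ & $17$\\
\hline
\end{tabular}
\end{center}
To reach $V_1^*=10$, the two deepest leaves must share an address. The support tree then has forks at depths $0$ and $1$ and two different forks at depth $2$. It has at least five leaves, so $V_4<17=V_4^*$.
\end{Example}

\section{Labeling Rules for Rooted Trees}\label{sec:rules}

In this section we find the best rule for each of the two criteria.

\begin{Definition}
The {\bf descendant rule} $\delta$ gives the children $u$ of each node the labels $1,2,\dots$ in order of decreasing $|t[u]|$. The label of $u$ under $\delta$ is its {\bf rank}. The {\bf height rule} $\eta$ does the same in order of decreasing height of $t[u]$. Ties are broken in any fixed way.
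\end{Definition}

\begin{Definition}
Let $C>0$, and let $f$ map the positive integers to themselves. A correspondence $\pi$ is {\bf $(C,f)$-accurate} if
\[
R_{f(k)}(\pi)\le C\,R_k^*\qquad\text{for all }k\ge1.
\]
\end{Definition}

The key step is an exchange argument inside one tree. The {\bf pruning} of a subtree $X$ of $t$ is the subtree $Y\subseteq X$ built downwards from the root as follows: a child $u$ of a node $v\in Y$ belongs to $Y$ when $u\in X$ and the rank of $u$ is at most $d_X(v)$.

\begin{Lemma}\label{lem:prune}
If $Y$ is the pruning of $X$, then $|t\setminus Y|\le 2\,|t\setminus X|$.
\end{Lemma}

When $X$ is the part of a data tree covered by an optimal frame, the descendant addresses of $Y$ have few possible cores. This gives the guarantee.

\begin{Theorem}\label{thm:desc}
For every data set and every $k\ge1$,
\[
R_{2^{k-1}}(\delta)\le 2R_k^*.
\]
More generally, if $0\le j\le k-1$ and $q=\sum_{i=0}^j\binom{k-1}{i}$, then
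\[
R_q(\delta)\le 2R_k^*+\frac{k-1-j}{2^{j+1}}\,N.
\]
\end{Theorem}

The number of components does not depend on the number, size or degrees of the trees. For $k=1$ and $k=2$, no extra components are needed. Since $q\le k^j$, the second bound shows that for $0<\eps<1$, at most $k^{\log_2(k/\eps)}$ components bring the residual down to $2R_k^*+\eps N$.

The next theorem states that no rule improves on either number in the first bound, whatever it gives up in the other.

\begin{Theorem}\label{thm:opt}
Suppose that a rule is $(C,f)$-accurate on every data set of binary trees. Then $C\ge2$, and $f(k)\ge2^{k-1}$ for every $k$.
\end{Theorem}

Maximizing $V_k$ and minimizing $R_k$ are the same problem, but approximating them is not. For explained variation, the optimal rule is a different one.

\begin{Theorem}\label{thm:height}
For every data set, $V_1(\eta)=V_1^*$ and $V_k(\eta)\ge V_k^*/k$ for all $k$. Conversely, for every rule $\rho$, all $k\ge2$, $q\ge1$ and $\eps>0$, there is a data set of binary trees with $V_q(\rho)\le(1/k+\eps)V_k^*$.
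\end{Theorem}

The two goals cannot be met together, even when the labeling may depend on the whole sample.

\begin{Proposition}\label{pro:both}
For every $C\ge1$ and every $f$, there is a data set of binary trees on which each $(C,f)$-accurate correspondence $\pi$ has $V_{f(1)}(\pi)<V_1^*/C$.
\end{Proposition}

In particular, there is no pair $(C,f)$ for which the height rule is always accurate, and $V_q(\delta)/V_1^*$ can be arbitrarily small for every fixed $q$. Our lower bounds use deep trees with long unbranched paths. They limit what can be guaranteed, and do not conflict with the good performance of $\delta$ observed on artery data.

\section{Path Independence under Joint Labeling}\label{sec:joint}

We now choose the correspondence after seeing the whole data set. Both algorithms in this section combine solutions that are optimal for single dimensions. They prove existence, and we make no claim about the cost of computing their inputs.

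We begin with explained variation. The first algorithm gives each dimension a block of consecutive data trees. Neighboring blocks share one tree, which is possible because any two labelings of a tree differ by an automorphism of $\U$.

\begin{Algorithm}{Sharing algorithm.}\\
{\bf Input:} Dimensions $k_1,\dots,k_r$ and, for each $j$, a correspondence $\pi^j$ and a $k_j$-frame $S_j$ of weight $V_{k_j}^*$ under $\pi^j$.\\
{\bf Output:} A correspondence.\\
Put $v_j(i)=|\pi^j_i(t_i)\cap S_j|$. Label $t_1$ in any way, set $a=1$, and repeat the following steps $r$ times.
\begin{enumerate}
\item For each $j$ not yet served, let $b_j\ge a$ be the least index with $v_j(a)+\dots+v_j(b_j)\ge V_{k_j}^*/r$. Serve a $j$ for which $b_j$ is smallest.
\item Choose an automorphism $g$ of $\U$ such that $g\circ\pi_a^j$ is the labeling that $t_a$ already has. Label $t_i$ by $g\circ\pi^j_i$ for $a<i\le b_j$, and set $a=b_j$.
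\end{enumerate}
Label the remaining trees in any way.
\end{Algorithm}

\begin{Theorem}\label{thm:r}
The sharing algorithm returns a correspondence $\pi$ with $V_{k_j}(\pi)\ge V_{k_j}^*/r$ for $j=1,\dots,r$. Conversely, for all $r$, $f$ and $\eps>0$, there are dimensions $k_1,\dots,k_r$ and a data set of binary trees such that every correspondence $\pi$ has
\[
V_{f(k_j)}(\pi)\le(1/r+\eps)V_{k_j}^*\qquad\text{for some }j.
\]
\end{Theorem}

Extra components therefore do not reduce the worst-case loss. When all dimensions up to $K$ matter, we measure the loss as follows.

\begin{Definition}
The {\bf price of path independence} up to dimension $K$ is
\[
P(K)=\sup\ \min_\pi\ \max_{k\le K}\frac{V_k^*}{V_k(\pi)},
\]
where the supremum is over all data sets.
\end{Definition}

\begin{Theorem}\label{thm:log}
For $K\ge2$ we have $\frac16\log_2K\le P(K)\le\log_2K+2$. The lower bound holds already for binary trees.
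\end{Theorem}

For the residual we cannot divide the sample, since a single neglected tree may cost more than $R_k^*$. The second algorithm divides each tree instead. It may use labels larger than $2$ on binary data, so it needs the general tree space of Alfaro et al.\ (2012). Put $a_j=2^{2^j}$ and $K_j=a_j-1$ for $j\ge0$.

\begin{Algorithm}{Merging algorithm.}\\
{\bf Input:} For each $j\ge0$, a correspondence $\pi^j$ and a $K_j$-frame $S_j$ of weight $V_{K_j}^*$ under $\pi^j$. After an automorphism of $\U$, we assume that the children of each $v\in S_j$ have the labels $1,\dots,d_{S_j}(v)$.\\
{\bf Output:} A correspondence.\\
In each data tree, let $X_j$ be the set of nodes whose $\pi^j$-address lies in $S_j$, and let $Y_j$ be its pruning. The {\bf level} of a node is the least $j$ for which it lies in $Y_j$. For a non-root node $u$ of level $j$, let $b(u)$ be its label under $\pi^j$.

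Give $u$ the label $1$ if $b(u)=1$ and no sibling of $u$ has smaller level. Otherwise give it the label $\langle j,b(u)\rangle$, where $\langle\cdot,\cdot\rangle$ is a fixed injection into $\{2,3,\dots\}$.
\end{Algorithm}

Once $K_j\ge N$, each $Y_j$ is the whole tree. So every node has a level, and only finitely many inputs are used.

\begin{Theorem}\label{thm:poly}
The merging algorithm returns a correspondence $\pi$ with $R_{k^8}(\pi)\le2R_k^*$ for all $k$. Conversely, let $1\le c<4$, $C\ge1$ and $f(k)=\lfloor Ck^c\rfloor$. Then some data set of binary trees has no $(C,f)$-accurate correspondence.
\end{Theorem}

Together with Theorem \ref{thm:opt}, this shows an exponential gap between labeling trees separately and labeling them jointly.

\section{Appendix}

\textbf{Proof of Lemma \ref{lem:greedy}:}

Take a list of $k$ root paths in the support tree whose union has the largest possible weight. Suppose that it begins with $p_1,\dots,p_{j-1}$, that $j\le k$, and that $p_j$ exists. We show that one of the later entries can be replaced by $p_j$ without loss. Let $G$ consist of the root and $p_1\cup\dots\cup p_{j-1}$. Every root path $p$ satisfies $w(p\setminus G)\le w(p_j\setminus G)$. Let $v$ be the deepest node of $p_j$ covered by the list.

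If $v\in G$, replace any later entry $p$. This gains $w(p_j\setminus G)$ and loses at most $w(p\setminus G)$. If $v\notin G$, replace a later entry $p$ that passes through $v$. The paths $p$ and $p_j$ agree down to $v$, and $G$ has no node below $v$. So the part of $p$ below $v$ weighs no more than the part of $p_j$ below $v$. We lose at most the former and gain the latter. The first claim follows by induction.

For the second claim, keep $k$ of the $k'$ paths of an optimal list, chosen uniformly at random. Each covered node stays covered with probability at least $k/k'$. Maximizing over $\pi$ gives the inequality for $V^*$. \qed

\medskip
\textbf{Proof of Lemma \ref{lem:frame}:}

The sum in (a) is the number of leaves minus one, and different nodes of one depth lead to different leaves. In (b), $S$ contains the addresses of the fork and of two of its children. For (c), the words with a given core lie on one path from the root. \qed

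\medskip
\textbf{Proof of Lemma \ref{lem:prune}:}

For $v\in Y$, let $A_v$ be the set of children of $v$ outside $X$. Let $E_v$ be the set of children of $v$ in $X$ whose rank exceeds $d_X(v)$. Then $t\setminus Y$ is the disjoint union of the sets $t[u]$ with $v\in Y$ and $u\in A_v\cup E_v$.

Exactly $d_X(v)$ children of $v$ lie in $X$. Hence exactly $|E_v|$ of the children of rank at most $d_X(v)$ lie in $A_v$. Each of these has at least as many descendants as any member of $E_v$, so
\[
\sum_{u\in E_v}|t[u]|\le\sum_{u\in A_v}|t[u]|.
\]
The sets $t[u]$ with $v\in Y$ and $u\in A_v$ are disjoint subsets of $t\setminus X$. Summing over $v$ gives the result. \qed

\medskip
\textbf{Proof of Theorem \ref{thm:desc}:}

The first bound is the case $j=k-1$ of the second. Choose a correspondence $\pi$ and a $k$-frame $S$ of weight $V_k^*$. In each data tree $t$, let $X$ be the set of nodes whose $\pi$-address lies in $S$, and let $Y$ be its pruning. By Lemma \ref{lem:prune}, at most $2R_k^*$ nodes of the data set lie outside the sets $Y$.

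Let $A$ be the set of pairs $(h,a)$ such that $a\ge2$ and some node of $S$ at depth $h$ has at least $a$ children in $S$. By Lemma \ref{lem:frame}(a), $|A|\le k-1$. If a node of $Y$ has rank $a\ge2$ and its parent $v$ has depth $h$, then $a\le d_X(v)$, so $(h,a)\in A$.

The core of a word is determined by the positions and values of its letters other than $1$. For the $\delta$-address of a node of $Y$, these are recorded by a subset of $A$, and $A$ is the same for all data trees. Call a node of $Y$ \emph{good} if its $\delta$-address has at most $j$ letters other than $1$. The good nodes of all the trees have at most $q$ cores, so their $\delta$-addresses lie in one $q$-frame.

Every other node of $Y$ lies in $t[u]$ for some $u\in Y$ that has rank at least $2$ and exactly $j+1$ letters other than $1$ in its $\delta$-address. A child $u'$ of $v$ with rank at least $2$ satisfies $|t[u']|\le|t[v]|/2$, so $|t[u]|\le2^{-j-1}|t|$. By the definition of pruning and Lemma \ref{lem:frame}(a), $Y$ has at most $k-1$ nodes of rank at least $2$. If some $u$ as above exists, then $j$ of these nodes are its proper ancestors, and they are good. So there are at most $k-1-j$ such nodes $u$.

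The $q$-frame therefore misses at most $2R_k^*+(k-1-j)2^{-j-1}N$ nodes. Lemma \ref{lem:greedy} completes the proof. \qed

\medskip
The lower bounds are built from the following trees.

\begin{Definition}
Let $0\le x_1<\dots<x_{m-1}<H$. The {\bf comb} of height $H$ with fork depths $x_1,\dots,x_{m-1}$ has a path from the root to a node $z_m$ of depth $H$. For each $i<m$, it has a further path that leaves the first at its node of depth $x_i$ and ends at a node $z_i$ of depth $H$. The nodes $z_1,\dots,z_m$ are its {\bf tips}. A {\bf leg} of length $L$ is a path of $L$ new nodes hung below a leaf. In a comb, leg $i$ is the leg hung below $z_i$.
\end{Definition}

A comb is binary and has at most $mH$ non-root nodes. For $i<i'$, the paths to $z_i$ and $z_{i'}$ separate at depth $x_i$. If a leg of a data tree is longer than $R_q(\pi)$, then $F_q(\pi)$ meets that leg, and so contains the address of the tip above it.

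\begin{Lemma}\label{lem:two}
For every rule $\rho$ and all $k\ge2$, $q\ge1$ and $\eps>0$, there are a data set of binary trees and a number $\theta>0$ such that
\[
2k\theta\le N\le(2k+\eps)\theta,\qquad V_k^*\ge k\theta,\qquad V_q(\rho)\le(1+\eps)\theta.
\]
\end{Lemma}

\textbf{Proof of Lemma \ref{lem:two}:}

Fix $n\ge8qk/\eps$. For $0\le x<2n$ and $a,b\in\{1,\dots,2n\}$, build $t(x,a,b)$ as follows. Start with the comb of height $2n$ with one fork, at depth $x$, and call its tips $y$ and $y'$. Make $y$ the root of a comb of height $2nk$ with $k$ tips, whose fork depths, measured from $y$, are $(a-1)k,\dots,ak-2$. Do the same at $y'$ with $b$ in place of $a$. Let $G$ bound the number of nodes so far, for all $x,a,b$. Hang a leg of length $L$ below each of the $2k$ leaves, where $L\ge2G/\eps$ is fixed.

Fix $a$ and $b$, and let $x$ vary. The addresses that $\rho$ gives to $y$ and $y'$ are the leaves of a frame with forks at $2n$ different depths. So one of $y,y'$ receives at least $n$ different addresses. By symmetry, assume that $y$ does so for at least half of the pairs $(a,b)$. Then for some $a$ this happens for $n$ values of $b$. For these values in turn, choose $x_b$ so that $y$ has an address in $t(x_b,a,b)$ different from those chosen before. These $n$ trees form the data set.

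Put $\theta=nL$. The bounds on $N$ are immediate. The subtree spanned by the $k$ legs below $y$ has the same shape in all $n$ trees. Labeling it identically gives $V_k^*\ge k\theta$.

Under $\rho$, a $q$-frame contains the address of $y$ in at most $q$ trees. It meets two legs below $y'$ in at most $q-1$ trees, by Lemma \ref{lem:frame}, because different values of $b$ use disjoint sets of fork depths. In every other tree it meets at most one leg. Hence
\[
V_q(\rho)\le n(L+G)+2q\cdot2kL\le(1+\eps)\theta. \qed
\]

\medskip
\textbf{Proof of Theorem \ref{thm:opt}:}

Let $\rho$ be the rule. Lemma \ref{lem:two} with $q=f(k)$ gives $R_{f(k)}(\rho)\ge(2k-1-\eps)\theta$ and $R_k^*\le(k+\eps)\theta$. Thus $C\ge2-1/k$ for all $k\ge2$, and so $C\ge2$.

The bound on $f(1)$ is trivial, so fix $k\ge2$. Put $\Phi=\max_{j\le k}f(j)$, $D=4^k\Phi$ and $H=(k-1)D$. Let $\Omega$ be the set of integer vectors $x=(x_1,\dots,x_{k-1})$ with $(i-1)D\le x_i<iD$. Choose integers $\Lambda_1>\dots>\Lambda_k$, starting from the last, with
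\begin{equation}\label{eq:legs}
\Lambda_j>CD\Big(kH+\sum_{j'>j}\Lambda_{j'}\Big),\qquad j=1,\dots,k.
\end{equation}
For $x\in\Omega$ and $\omega\in\{0,1\}^{k-1}$, let $t(x,\omega)$ be the comb of height $H$ with fork depths $x$, with these lengths assigned to its legs as follows. For $i=1,\dots,k-1$ in turn, leg $i$ takes the largest unused length if $\omega_i=1$, and the smallest if $\omega_i=0$. Leg $k$ takes the remaining length.

\emph{Step 1. Fix $\omega$, an index $i<k$, and all coordinates of $x$ except $x_i$. Let leg $\ell$ be the longest of the legs $i,\dots,k$. As $x_i$ varies, $\rho$ gives $z_\ell$ at most $\Phi$ different addresses.}

Consider the data set of these $D$ trees, and let $\Lambda_j$ be the length of leg $\ell$. All longer legs have indices less than $i$. So the shape of the subtree spanned by the $j$ longest legs does not depend on $x_i$. Labeling it identically gives $R_j^*\le D(kH+\sum_{j'>j}\Lambda_{j'})$. By accuracy and \eqref{eq:legs}, $R_{f(j)}(\rho)<\Lambda_j$. Hence $F_{f(j)}(\rho)$ contains the address of $z_\ell$ in all $D$ trees. It has at most $f(j)\le\Phi$ nodes at depth $H$.

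\emph{Step 2. For $\omega\ne\omega'$, the tip $z_k$ has the same address in $t(x,\omega)$ and $t(x,\omega')$ for at most a fraction $2\Phi/D$ of the vectors $x\in\Omega$.}

We may assume that $\omega_i=1$ and $\omega'_i=0$ for some $i$. The longest of the legs $i,\dots,k$ is leg $i$ under $\omega$, and is some leg $\ell>i$ under $\omega'$. Fix all coordinates except $x_i$. By Step 1, there is a $2\Phi$-frame $S$, independent of $x_i$, that contains the address $\alpha$ of $z_i$ in $t(x,\omega)$ and the address $\alpha'$ of $z_\ell$ in $t(x,\omega')$.

Suppose that $z_k$ has the same address $\beta$ in both trees. The longest common prefix of $\alpha$ and $\beta$ has length exactly $x_i$, and that of $\alpha'$ and $\beta$ is longer. So $\alpha$ and $\alpha'$ separate at depth $x_i$, and $x_i\in B(S)$. This holds for fewer than $2\Phi$ of the $D$ values of $x_i$.

\emph{Step 3.} There are fewer than $4^{k-1}$ pairs $\{\omega,\omega'\}$, and $4^{k-1}\cdot2\Phi/D<1$. So for some $x$, the tip $z_k$ has a different address in each of the $2^{k-1}$ trees $t(x,\omega)$. Take these trees as a data set. They are all subtrees of one comb with $k$ legs of length $\Lambda_1$, so $R_k^*=0$. By accuracy, $F_{f(k)}(\rho)$ is the whole support tree. That tree has at least $2^{k-1}$ nodes at depth $H$, so $f(k)\ge2^{k-1}$. \qed

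\medskip
\textbf{Proof of Theorem \ref{thm:height}:}

Under $\eta$, the words $11\cdots1$ cover a longest root path of every data tree. No single path covers more under any correspondence, so $V_1(\eta)=V_1^*$. By Lemma \ref{lem:greedy}, $V_k(\eta)\ge V_1^*\ge V_k^*/k$. The converse follows from Lemma \ref{lem:two}. \qed

\medskip
The next lemma gives data sets in which each tree has $r$ parts, and every correspondence must choose among the parts in almost every tree.

\begin{Lemma}\label{lem:parts}
Let $r\ge2$, let $k_1,\dots,k_r$ and $Q$ be positive integers, let $\lambda_1,\dots,\lambda_r$ be positive rationals, and let $\eps>0$. Put $M=\sum_jk_j\lambda_j$. There are a data set of binary trees and a number $\theta>0$ with the following properties.
\begin{enumerate}
\item[(a)] $M\theta\le N\le(M+\eps)\theta$, and $V_{k_j}^*\ge k_j\lambda_j\theta$ for every $j$.
\item[(b)] For every correspondence $\pi$ there are $\xi_1,\dots,\xi_r\ge0$ with sum at most $1$ such that
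\[
V_q(\pi)\le\theta\Big(\eps+\sum_{i=1}^r\xi_i\lambda_i\min(q,k_i)\Big)\qquad\text{for all }q\le Q.
\]
\end{enumerate}
\end{Lemma}

\textbf{Proof of Lemma \ref{lem:parts}:}

Fix $n\ge2QM/\eps$. For each $x\in\{0,\dots,n-1\}$, take the comb of height $rn$ with fork depths $x,n+x,\dots,(r-2)n+x$. Make its tip $z_j$ the root of a binary tree with $k_j$ leaves, the same for all $x$. Let $G$ bound the number of nodes so far. Choose $L\ge2G/\eps$ so that every $\lambda_jL$ is an integer, and hang a leg of length $\lambda_jL$ below each leaf of the tree rooted at $z_j$. Put $\theta=nL$. The legs below $z_j$ span a subtree of the same shape in all $n$ trees, and (a) follows.

Different values of $x$ use disjoint sets of fork depths. By Lemma \ref{lem:frame}, there are fewer than $Q$ trees in which $F_Q(\pi)$ contains the addresses of two of $z_1,\dots,z_r$. Let $\xi_in$ be the number of trees in which it contains the address of $z_i$ and of no other tip. In such a tree, the $q$-frame $F_q(\pi)\subseteq F_Q(\pi)$ meets at most $\min(q,k_i)$ legs, all below $z_i$. In the remaining trees it meets no leg. Hence
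\[
V_q(\pi)\le nG+QML+nL\sum_i\xi_i\lambda_i\min(q,k_i),
\]
and $nG+QML\le\eps\theta$. \qed

\medskip
\textbf{Proof of Proposition \ref{pro:both}:}

We may increase $C$ to an integer. Put $\mu=8C^2$ and $k=4C\mu f(1)$. Apply Lemma \ref{lem:parts} with $r=2$, $(k_1,\lambda_1)=(1,1)$, $(k_2,\lambda_2)=(k,\mu/k)$, $Q=\max(f(1),f(k))$ and $\eps=1/(4C)$. Part (a) gives $V_1^*\ge\theta$ and $R_k^*\le(1+\eps)\theta\le2\theta$.

Suppose that $V_{f(1)}(\pi)\ge V_1^*/C$. Part (b) gives $1/C\le\eps+\xi_1+1/(4C)$, so $\xi_1\ge1/(2C)$. It also gives $V_{f(k)}(\pi)\le\theta(\eps+1+(1-\xi_1)\mu)$. Since $N\ge(1+\mu)\theta$,
\[
R_{f(k)}(\pi)\ge(\xi_1\mu-\eps)\theta>3C\theta>CR_k^*.
\]
So $\pi$ is not $(C,f)$-accurate. \qed

\medskip
\textbf{Proof of Theorem \ref{thm:r}:}

We first check that the steps can be carried out. Suppose that a round moves the current index from $a$ to $a'$, and that $j$ is still unserved. Then $a'\le b_j$, so $\sum_{a\le i<a'}v_j(i)<V_{k_j}^*/r$. After $s<r$ rounds, an unserved $j$ therefore has $\sum_{i\ge a}v_j(i)\ge(1-s/r)V_{k_j}^*\ge V_{k_j}^*/r$. Thus $b_j$ exists.

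Let $\varphi$ and $\psi$ be two labelings of one tree. At each word $\varphi(v)$, choose a permutation of the positive integers that takes the $\varphi$-labels of the children of $v$ to their $\psi$-labels. At all other words choose the identity. Applying these permutations letter by letter defines an automorphism $g$ with $g\circ\varphi=\psi$.

In the round that serves $j$, all of $t_a,\dots,t_{b_j}$ carry the labelings $g\circ\pi^j_i$, and these are never changed. So the $k_j$-frame $g(S_j)$ has weight at least $V_{k_j}^*/r$. Lemma \ref{lem:greedy} gives the first claim.

For the converse we may assume that $r\ge2$ and $f(k)\ge k$ for all $k$. Fix an integer $A\ge2$ and put
\[
k_1=1,\qquad k_{j+1}=A^2f(k_j),\qquad\lambda_j=A^j/k_j.
\]
For $i\le j$ we have $\lambda_ik_i=A^i$. For $i>j$ we have $k_i\ge A^{2(i-j)}f(k_j)$. In both cases $\lambda_i\min(f(k_j),k_i)\le A^{j-|i-j|}$. Lemma \ref{lem:parts}, with $Q=f(k_r)$ and error $\eps'$, gives a data set on which every $\pi$ satisfies
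\[
\frac{V_{f(k_j)}(\pi)}{V_{k_j}^*}\le\eps'+\sum_i\xi_iA^{-|i-j|},\qquad j=1,\dots,r.
\]
For each $i$, the sum of $A^{-|i-j|}$ over $j$ is strictly less than $(A+1)/(A-1)$. Choose $\eps'$ small enough in terms of $A$ and $r$, and average over $j$. We obtain
\begin{equation}\label{eq:avg}
\min_j\frac{V_{f(k_j)}(\pi)}{V_{k_j}^*}\le\frac{A+1}{(A-1)\,r}\qquad\text{for every }\pi.
\end{equation}
Taking $A$ large proves the converse. \qed

\medskip
\textbf{Proof of Theorem \ref{thm:log}:}

For the lower bound, put $r=1+\lfloor\log_4K\rfloor$. If $r\ge2$, use \eqref{eq:avg} with $A=2$ and $f(k)=k$. Then $k_j=4^{j-1}\le K$, so $P(K)\ge r/3$. For $r=1$ this inequality is trivial. Finally, $r/3\ge\frac16\log_2K$.

For the upper bound, put $r=\lceil\log_4K\rceil$ and apply the sharing algorithm to the dimensions $2\cdot4^i$, $0\le i<r$. Every $k\le K$ satisfies $e/2\le k\le2e$ for one of these dimensions $e$. By Lemma \ref{lem:greedy},
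\begin{align*}
V_k(\pi)&\ge V_e(\pi)\ge V_e^*/r\ge V_k^*/(2r)&&\text{if }k\ge e,\\
V_k(\pi)&\ge V_e(\pi)/2\ge V_e^*/(2r)\ge V_k^*/(2r)&&\text{if }k<e.
\end{align*}
Thus $P(K)\le2r\le\log_2K+2$. \qed

\medskip
\textbf{Proof of Theorem \ref{thm:poly}:}

\emph{Upper bound.} Two siblings with the same new label would have the same level $j$ and the same label under $\pi^j$. So the output $\pi$ is a correspondence. Each $Y_j$ is a subtree, so levels do not decrease along a path from the root.

Call a non-root node \emph{marked} if its new label is not $1$, and put $B_j=B(S_0)\cup\dots\cup B(S_j)$. We claim that the parent $v$ of a marked node $u$ of level $j$ has its depth in $B_j$. If $b(u)\ne1$, the $\pi^j$-address of $v$ is a fork of $S_j$, by the normalization of $S_j$. Otherwise $u$ has a sibling $u'$ of level $j'<j$. One of $u,u'$ has rank at least $2$. By the definition of pruning, $v$ is then a fork of $X_j$ or of $X_{j'}$. This proves the claim.

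Now take a node of level at most $J$ in any data tree. The core of its new address is determined by the depths and labels of the marked nodes on the path from the root to it. Consider the part of this list that comes from level $j$, and suppose that it is not empty. Let $h$ be the depth of its first entry, so that $h-1\in B_j$. A deeper node of level $j$ on the path has a parent of level $j$, and hence no sibling of smaller level. Such a node $u$ is marked exactly when $b(u)\ne1$.

If all non-root nodes of level $j$ on the path have $b(u)=1$, then this part of the list is the single label $\langle j,1\rangle$ at depth $h$. Otherwise, let $s\in S_j$ be the $\pi^j$-address of the last one with $b(u)\ne1$. The nodes of the path from depth $h$ to the depth of $s$ all have level $j$, and their values $b(u)$ are the corresponding letters of $s$. So $h$ and $s$ determine this part of the list. By Lemma \ref{lem:frame}(a), at most $K_j-1$ words of $S_j$ end in a letter other than $1$. Counting the empty list too, level $j$ has at most $1+|B_j|K_j$ possibilities over the whole data set.

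For $j=0$ this number is $1$. For $j\ge1$ we have
\[
|B_j|\le a_0+\dots+a_j\le a_j+2a_{j-1}<(a_{j-1}+1)^2,
\]
so it is at most $a_j(a_{j-1}+1)^2$. For $J\ge1$, the nodes of level at most $J$ therefore have at most
\[
\prod_{j=1}^Ja_j(a_{j-1}+1)^2=\frac{a_J^2}{4}\,(a_J-1)^2<a_J^4=a_{J-1}^8
\]
cores, and for $J=0$ they have one core. These nodes include all of $Y_J$. By Lemma \ref{lem:prune}, at most $2R_{K_J}^*$ nodes of the data set have larger level.

For $k=1$ take $J=0$. For $k\ge2$ take $J$ with $a_{J-1}\le k<a_J$. Then $k\le K_J$, and Lemmas \ref{lem:greedy} and \ref{lem:frame}(c) give $R_{k^8}(\pi)\le2R_{K_J}^*\le2R_k^*$.

\emph{Lower bound.} We first choose exponents, following the lower bound for online bidding. Fix $\gamma$ with $c<\gamma<4$. Put $s_0=0$, $s_1=1$, and for $j\ge1$,
\[
\sigma_j=s_1+\dots+s_j,\qquad s_{j+1}=\max(s_j,\ \gamma s_j-\sigma_j),\qquad y_j=\sigma_j/s_j.
\]
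The $s_j$ are nondecreasing, and $\sigma_j>cs_{j-1}$ for all $j\ge1$. If $s_{j+1}=s_j$, then $y_{j+1}=y_j+1$. Otherwise $y_{j+1}=\gamma/(\gamma-y_j)\ge(4/\gamma)y_j$, because $y_j(\gamma-y_j)\le\gamma^2/4$. So $y_j\to\infty$, and we can fix $m\ge2$ with $\sigma_{m-1}>cs_{m-1}$. Writing $j^-=\min(j,m-1)$, we have
\begin{equation}\label{eq:bid}
\sigma_{j^-}>cs_{j-1},\qquad j=1,\dots,m.
\end{equation}

Let $D$ be large. Put $D_i=\lceil D^{s_i}\rceil$ for $1\le i<m$, $H=\sum_iD_i$ and $n=\prod_iD_i$. Divide $\{0,\dots,H-1\}$ into consecutive intervals of sizes $D_1,\dots,D_{m-1}$. The data set consists of the $n$ combs of height $H$ that have $x_i$ in the $i$-th interval for each $i$. In all of them leg $j$ has length $\Lambda_j$, where
\[
\Lambda_j>Cn\Big(mH+\sum_{i>j}\Lambda_i\Big),\qquad j=1,\dots,m.
\]

Put $k_j=1+D_1+\dots+D_{j-1}$. Give the label $1$ to all non-root nodes on the path to the end of leg $j$. On each branch from this path to a leg $i<j$, use the labels $2,1,1,\dots$. These addresses have at most $k_j$ cores over the data set, so $R_{k_j}^*\le n(mH+\sum_{i>j}\Lambda_i)$. Suppose that $\pi$ is $(C,f)$-accurate. Then $R_{f(k_j)}(\pi)<\Lambda_j$, so $z_j$ has at most $Ck_j^c$ different addresses under $\pi$.

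Let $W$ be the frame spanned by the $\pi$-addresses of all tips. It has at most $nm$ leaves. At each non-leaf node of $W$, call one child with the most leaves below it \emph{heavy}, and call the other children \emph{light}. A path from the root contains at most $\ell=\log_2(nm)$ light nodes. At every fork of a data tree, at least one of the two children has a light address.

The \emph{type} of a data tree is the least $j<m$ such that, at the fork of depth $x_j$, the child leading to $z_j$ has a light address. If there is no such $j$, the type is $m$. In a tree of type $j$, the path to the address of $z_j$ has light nodes at the depths $x_1+1,\dots,x_{j^-}+1$. Given that address, there are at most $\ell^m$ possibilities for $(x_1,\dots,x_{j^-})$. The fraction of trees of type $j$ is therefore at most
\[
\frac{Ck_j^c\,\ell^m}{D_1\cdots D_{j^-}}=O\big(D^{\,cs_{j-1}-\sigma_{j^-}}(\log D)^m\big).
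\]
By \eqref{eq:bid}, this bound tends to $0$ as $D\to\infty$. The $m$ fractions sum to $1$, which is a contradiction for large $D$. \qed

\end{document}
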